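# On embedding vector martingales in Wiener processes up to a Gaussian remainder

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* Primary 60G44, 60F17; secondary 60G42, 62G09, 62M10.
*Keywords and Phrases.* Dambis–Dubins–Schwarz theorem, diffusion approximation, Skorokhod embedding, strong approximation, vector martingale, whitening by windowing.
*Short title.* Embedding of vector martingales.

ABSTRACT. A continuous real martingale is a time-changed Wiener process, whereas a vector martingale in general is not. We show that every continuous local martingale in $\mathbb R^d$ is a Wiener process, run at the largest eigenvalue of its bracket, plus a remainder. At each stopping time this remainder is conditionally normal, with covariance equal to the gap between the clock and the bracket. The same holds with a separate clock for each coordinate, and with any matrix-valued clock that dominates the bracket. In fixed dimension, a bracket within $\delta$ of $tI$ on $[0,T]$ thus yields a Wiener approximation with error of order $\sqrt{\delta\log(2+T/\delta)}$, which is optimal. We deduce a Skorokhod representation with remainder for square integrable vector martingales, Strassen's invariance principle with one additional covariance term, and a pathwise diffusion approximation for Lipschitz coefficients and bounded diffusion matrix. We also prove a "whitening by windowing" principle with random clocks for centered cell sums of bounded errors. It requires bounds on conditional cell probabilities, but neither stationarity nor mixing.

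## 1. INTRODUCTION

Embedding methods ask very little of the process to be approximated. By the theorem of Dambis (1965) and Dubins and Schwarz (1965), a continuous real martingale is a Wiener process evaluated at its own quadratic variation. Strassen (1967) obtained the discrete counterpart by iterating the Skorokhod embedding. A strong approximation is thereby reduced to a law of large numbers for the conditional variances: if their sum is known up to $\delta$, then the path is Gaussian up to about $\sqrt\delta$.

For vectors, such representations are available only under structural restrictions. Knight (1971) embedded orthogonal martingales in independent Wiener processes, and Pitman and Yor (1986) gave an asymptotic version of this result. Kiefer (1972) treated random vectors whose components form a martingale. Monrad and Philipp (1991a) showed that the one-dimensional representation has no literal analogue for general vector martingales.

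Approximations of vector martingales have therefore relied on blocking; see Morrow and Philipp (1982), Eberlein (1986), Monrad and Philipp (1991b), Courbot (2001) and Cuny, Dedecker and Merlevède (2021). This entails a loss. Even for two Gaussian random walks of length $T$ whose cumulative covariances differ by $\delta$, the bound of Mies and Steland (2023, Proposition 4.2) is of order $(\delta T)^{1/4}$, up to a logarithm. Other results concern only the terminal value; see Belloni and Oliveira (2018), Cattaneo, Masini and Underwood (2024) and Su and Sun (2026). Gouëzel (2010) and Karmakar and Wu (2020) obtained good rates for whole paths, but under spectral or weak dependence conditions.

The missing embedding is a concrete obstacle in nonparametric time series analysis. Neumann and Kreiss (1998) justified bootstrap methods for autoregressive models by embedding sums of errors over small cells in independent Wiener processes. Neumann (1997) wished to do the same without a model. He decomposed the cell sums into vector martingale differences, and found that this approach breaks down for want of a Skorokhod embedding for vectors with an arbitrary joint distribution. He then proceeded in reverse time order, using stationarity, exponential mixing and bounded conditional densities given the future.

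In this paper we supply such an embedding. Let $M$ be any continuous local martingale in $\mathbb R^d$ that starts at zero and has bracket $A$. We construct a standard Wiener process $W$ such that

$$\mathcal L\big(W(\lambda_{\max}(A_t))-M_t\mid\mathcal F_t\big)=N\big(0,\ \lambda_{\max}(A_t)I-A_t\big)\quad\text{for all }t. \tag{1.1}$$

For $d=1$ the remainder vanishes. For $d>1$ it cannot be avoided, but its conditional law depends only on the present value of the bracket, so errors do not accumulate. Relation (1.1) is a special case of Theorem 2.1, which allows any adapted clock that dominates $A$. No ellipticity or moment conditions are needed. The construction again runs in reverse time order.

Section 2 contains the embedding and a uniform error bound whose constants do not depend on the dimension or the norm. In Section 3 we complete the approach that Neumann abandoned, for bounded errors and under bounds on conditional cell probabilities only. We then extend Strassen's theorem to vectors, and approximate non-Markovian processes by diffusions with Lipschitz coefficients. These results are meant for random conditional covariances. They do not reproduce the Komlós–Major–Tusnády rates that are possible under independence or weak dependence. All proofs are in the Appendix.

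## 2. EMBEDDING OF VECTOR MARTINGALES WITH AN ARBITRARY BRACKET

Our basic assumption is the following.

**(A1)** $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfies the usual conditions, and $M$ is a continuous local martingale in $\mathbb R^d$ with $M_0=0$ and bracket $A_t=(\langle M_k,M_l\rangle_t)_{k,l}$.

We write $Q\preceq Q'$ if $Q'-Q$ is positive semidefinite. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|_{op}$, and $\zeta$ is a standard normal vector of the appropriate dimension. Stopping times are finite and refer to $(\mathcal F_t)$.

**Definition 2.1.** A *clock* is a continuous $(\mathcal F_t)$-adapted process of symmetric matrices, or of real numbers, which starts at $0$ and is nondecreasing with respect to $\preceq$. An *extension* is an enlargement of $(\Omega,\mathcal F,P)$ together with a filtration $(\mathcal G_t)$ such that $\mathcal F_t\subseteq\mathcal G_t$.

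We do not require that $M$ remain a martingale with respect to $(\mathcal G_t)$. The next subsection shows why.

**2.1. Two constructions that fall short.** Let $B$ be a real Wiener process. Let $s(t)$ be $+1$ on the intervals $[2j\delta,(2j+1)\delta)$ and $-1$ elsewhere, and consider

$$M_t=\Big(B_t,\ \int_0^ts(u)\,dB_u\Big). \tag{2.1}$$

Here $\|A_t-tI\|_{op}\le\delta$ for all $t$, so one expects $M$ to be close to a planar Wiener process when $\delta$ is small.

An embedding of the increments in their natural order would produce a continuous martingale $G$ with orthogonal components, in a filtration in which $B$ is still a Wiener process. Put $g=\operatorname{tr}\langle G\rangle_T$. The Kunita–Watanabe inequality gives

$$\operatorname{tr}\langle M-G\rangle_T=2T+g-2\Big\langle B,\ G_1+\int s\,dG_2\Big\rangle_T\ \ge\ 2T+g-2\sqrt{Tg}\ \ge\ T .$$

Hence the error is of the same order as $M$ itself, however small $\delta$ is.

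Alternatively, one may cut $[0,T]$ into blocks of length $b$. On each block one adds a normal vector that fills the bracket up to a nonrandom matrix, which makes the block increment exactly normal. The added vectors sum to order $\sqrt{\delta T/b}$, while the oscillation within a block is of order $\sqrt b$. The best choice of $b$ gives only $(\delta T)^{1/4}$.

**2.2. Passing the remainder backwards in time.** The second construction is wasteful because it adds new noise on every block. In fact, the bracket has to be filled up only once.

Suppose that $A\preceq C$ for a nonrandom clock $C$, and consider the times $0,1,\dots,J$. Let $Z_J$ be conditionally normal with covariance $C_J-A_J$. Given $\mathcal F_{J-1}$, the vector $M_J-M_{J-1}+Z_J$ is then normal with covariance

$$C_J-A_{J-1}=(C_J-C_{J-1})+(C_{J-1}-A_{J-1}).$$

We split it into two conditionally independent normal vectors with these two covariances. The first becomes the last increment of a Gaussian process $G$. The second, $Z_{J-1}$, is exactly what is needed to fill up the preceding increment of $M$. Continuing down to time $0$, we obtain $G_k=M_k+Z_k$ for all $k$.

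The same idea works in continuous time and for random clocks. It is convenient to allow a linear map $L$, so that the approximating process may be a sum of several parts.

**Theorem 2.1.** *Suppose that (A1) holds. Let $C$ be an $m\times m$ clock and $L$ a nonrandom $d\times m$ matrix such that*

$$R_t=LC_tL^\top-A_t\succeq0\quad\text{for all }t. \tag{2.2}$$

*Then, on an extension, there exists a continuous $(\mathcal G_t)$-local martingale $G$ with $G_0=0$ and bracket $C$ such that, for every stopping time $\rho$,*

$$\mathcal L(LG_\rho-M_\rho\mid\mathcal F_\rho)=N(0,R_\rho). \tag{2.3}$$

*Conversely, if such a $G$ satisfies (2.3) with some continuous adapted process $R$ of covariance matrices, then $R=LCL^\top-A$. In particular, the domination in (2.2) is necessary.*

Diagonal clocks give an embedding in independent Wiener processes.

**Corollary 2.1.** *Suppose that (A1) holds, and let $\tau_1,\dots,\tau_d$ be real clocks with $\operatorname{diag}(\tau_k(t))\succeq A_t$ for all $t$. On an extension there exist independent standard Wiener processes $W_1,\dots,W_d$ such that, for every stopping time $\rho$,*

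$$\mathcal L\big((W_k(\tau_k(\rho))-M_k(\rho))_{k\le d}\mid\mathcal F_\rho\big)=N\big(0,\ \operatorname{diag}(\tau_k(\rho))-A_\rho\big).$$

*Two choices are always admissible:*

$$\tau_k(t)=\lambda_{\max}(A_t)\qquad\text{and}\qquad\tau_k(t)=A_{kk}(t)+\sup_{s\le t}\sum_{l\ne k}|A_{kl}(s)| .$$

The first choice gives (1.1). The second removes the orthogonality assumption from Knight's theorem, and reduces to that theorem when the components are orthogonal.

Several ingredients are known. Filling up a random variance is a classical device in martingale central limit theory; see Dvoretzky (1972). Its matrix form was used at the terminal time by Belloni and Oliveira (2018) and Cattaneo et al. (2024). Eldan, Mikulincer and Zhai (2020) combined a related argument with a continuous interpolation of independent summands. Relation (2.3) is an intertwining in the spirit of Rogers and Pitman (1981) and Diaconis and Fill (1990). It says that $M$ is a Kalman filter for $LG$ with error covariance $R$. Filters with prescribed nonrandom error covariances appear in Tanaka, Kim, Parrilo and Mitter (2017). What appears to be new is that an arbitrary given martingale is such a filter, and that this can replace the time change.

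**2.3. Uniform bounds and discrete time.** In applications, the desired clock is close to the bracket but does not dominate it.

**Theorem 2.2.** *Suppose that (A1) holds, and let $C$ and $D$ be $d\times d$ clocks with $-D_t\preceq A_t-C_t\preceq D_t$ for all $t$. On an extension there exists a continuous $(\mathcal G_t)$-local martingale $G$, with $G_0=0$ and bracket $C$, that has the following property.*

*Let $\Pi$ be a nonrandom matrix with $d$ columns, $\Gamma$ a nonrandom covariance matrix, and $0=\rho_0\le\dots\le\rho_J$ stopping times such that*

$$\Pi D_{\rho_J}\Pi^\top\preceq\Gamma\qquad\text{and}\qquad\Pi(C_{\rho_j}-C_{\rho_{j-1}})\Pi^\top\preceq\Gamma,\quad j=1,\dots,J .$$

*Then, for every seminorm $\|\cdot\|$ and every $x>0$,*

$$P\Big(\sup_{t\le\rho_J}\|\Pi(M_t-G_t)\|>6x\Big)\le7J\,P\big(\|\Gamma^{1/2}\zeta\|>x\big).$$

**Corollary 2.2.** *Suppose that (A1) holds. Let $C$ be a $d\times d$ clock and $\ell$ a real clock with $C_t-C_s\preceq(\ell_t-\ell_s)I$ for $s\le t$. Put $\delta_t=\sup_{s\le t}\|A_s-C_s\|_{op}$. On an extension there exists a continuous $(\mathcal G_t)$-local martingale $G$, with $G_0=0$ and bracket $C$, such that for all $\delta,T,x>0$ and all seminorms*

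$$P\big(\|M_t-G_t\|>6x\sqrt\delta\ \text{ for some }t\text{ with }\delta_t\le\delta,\ \ell_t\le T\big)\le7\lceil T/\delta\rceil\,P(\|\zeta\|>x). \tag{2.4}$$

For $C_t=tI$ the process $G$ is a Wiener process. The Euclidean error is then of order $\sqrt{\delta(d+\log(2+T/\delta))}$, and the error in the maximum norm is of order $\sqrt{\delta\log(d(2+T/\delta))}$.

The dependence on $\delta$ and $T$ cannot be improved by any coupling. In example (2.1), $M_1-M_2$ is constant on $N=\lfloor T/(2\delta)\rfloor$ disjoint intervals of length $\delta$. Hence every planar Wiener process $W$ on the same space satisfies

$$\sup_{t\le T}|M_t-W_t|\ge\tfrac12\sqrt\delta\,\max_{j\le N}|\zeta_j| . \tag{2.5}$$

Here the $\zeta_j$ are the standardized increments of $W_1-W_2$ over these intervals, and so they are independent and standard normal.

Martingales in discrete time are covered by an interpolation in the manner of Bass (1983).

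**Theorem 2.3.** *Let $S_n=\xi_1+\dots+\xi_n$ be a square integrable martingale in $\mathbb R^d$ with respect to $(\mathcal F_n)$. On an enlarged space there exist a filtration $(\mathcal H_t)$ with $\mathcal F_n\subseteq\mathcal H_n$ and a continuous $(\mathcal H_t)$-martingale $M$ with $M_n=S_n$. The increments $a_n=A_n-A_{n-1}$ of its bracket satisfy*

$$E(a_n\mid\mathcal H_{n-1})=E(\xi_n\xi_n^\top\mid\mathcal F_{n-1}),\qquad E((\operatorname{tr}a_n)^\kappa\mid\mathcal H_{n-1})\le c_\kappa E(|\xi_n|^{2\kappa}\mid\mathcal F_{n-1}) \tag{2.6}$$

*for all $\kappa\ge1$, where $c_\kappa$ depends only on $\kappa$. Moreover, there is a standard Wiener process $W$ in $\mathbb R^d$ such that, with $T_n=\lambda_{\max}(A_n)$,*

$$\mathcal L(W(T_n)-S_n\mid\mathcal H_n)=N(0,\ T_nI-A_n)\quad\text{for all }n.$$

For $d=1$ this is the Skorokhod representation $S_n=W(T_n)$. In general the matrices $a_n$ take the place of the Skorokhod times, and the joint distribution of the components of $\xi_n$ is arbitrary.

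## 3. STRONG APPROXIMATIONS WITHOUT MIXING CONDITIONS

**3.1. Whitening by windowing.** Let $q\ge1$ be an integer, and let $(U_t,\varepsilon_t)$, $t=1,\dots,T$, be adapted to a filtration $(\mathcal F_t)_{t\ge1-q}$. We think of $U_t$ as a vector of lagged observations and of $\varepsilon_t$ as a regression error, which need not be a martingale difference. For disjoint measurable cells $I_1,\dots,I_K$ put $v_{t,k}=\mathbf 1(U_t\in I_k)\varepsilon_t$ and

$$Z_k(n)=\sum_{t=1}^n\big[v_{t,k}-E(v_{t,k}\mid\mathcal F_{t-q})\big],\qquad\tau_k(n)=\sum_{t=1}^nv_{t,k}^2 .$$

Thus $Z_k$ collects the first $q$ terms of the martingale decomposition (2.10) of Neumann (1997). We assume:

**(A2)** There are numbers $0<p\le\gamma\le1$ such that, for all cells and times,

(i) $P(U_t\in I_k\mid\mathcal F_{t-q})\le p$;

(ii) $P(U_s\in I_k,\ U_t\in I_l\mid\mathcal F_{s-q})\le p\gamma$ whenever $s<t<s+q$;

(iii) $|\varepsilon_t|\le1$, $T\ge3$, $K\le T$ and $Tp\ge(q\log T)^{3/2}$.

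**Theorem 3.1.** *Suppose that (A2) holds. On an enlarged space there exist independent standard Wiener processes $W_1,\dots,W_K$ such that, for every $\lambda>0$,*

$$\max_{k\le K}\max_{n\le T}|Z_k(n)-W_k(\tau_k(n))|\le c_\lambda\sqrt{Tp}\,\big[\gamma^{1/4}+(Tp)^{-1/6}\big]\,q\log T$$

*with probability at least $1-c_\lambda T^{-\lambda}$. The constant $c_\lambda$ depends only on $\lambda$.*

For example, let $U_t=(X_{t-l_1},\dots,X_{t-l_r})$ with $1\le l_1<\dots<l_r<q$. Suppose that the conditional density of $X_t$ given its past is bounded by $\Lambda$. For cubes of side $g\le1/\Lambda$, conditions (i) and (ii) hold with $p=(\Lambda g)^r$ and $\gamma=\Lambda g$. If $g=T^{-\alpha}$ with $0<\alpha<1/r$ and $q=O(\log T)$, the error is smaller than the natural scale $\sqrt{Tp}$ by a power of $T$.

The centering vanishes if $\varepsilon_t$ is a $q$-step forecast error and $U_t$ is known at time $t-q$. It is negligible if $\{X_t\}$ is stationary and exponentially mixing, $\varepsilon_t=X_t-E(X_t\mid U_t)$, and $q$ is a large multiple of $\log T$. In the latter setting we do not improve on the rate of Neumann (1997), who also allows unbounded errors and smooth kernels. Our point is that the independence of the $W_k$ requires no mixing at all.

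The clocks $\tau_k$ are those of the wild bootstrap based on the true errors. With independent standard normal multipliers $e_t$, the array $\sum_{t\le n}v_{t,k}e_t$ has the conditional law of $W_k^*(\tau_k(n))$, where the $W_k^*$ are independent of each other and of the data.

Now suppose that $\max_{k,n}|\tau_k(n)-t_k(n)|\le\Delta$ with probability tending to one, for nonrandom $t_k(n)$. In both arrays, replacing $\tau_k$ by $t_k$ costs $O_P(\sqrt{\Delta\log T})$, by the reflection principle and a union bound. Both are then approximated by the same Gaussian law. Hence only the variances within the cells have to stabilize, while the covariances between cells may stay random. Without such a condition the $W_k$ may depend on their clocks, and we make no claim about the bootstrap.

**3.2. Strassen's invariance principle for vectors.** Let $S_n$ be as in Theorem 2.3, and put $V_n=\sum_{j\le n}E(\xi_j\xi_j^\top\mid\mathcal F_{j-1})$ and $\ell_n=\operatorname{tr}V_n$. We impose the condition of Strassen (1967, Theorem 4.4):

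**(A3)** $\ell_n\to\infty$ almost surely. For some nondecreasing $f\ge1$ with $f(x)=O(x)$ as $x\to\infty$,

$$\sum_nf(\ell_n)^{-1}E\big(|\xi_n|^2\mathbf 1(|\xi_n|^2>f(\ell_n))\mid\mathcal F_{n-1}\big)<\infty\quad\text{almost surely.}$$

**Theorem 3.2.** *Suppose that (A3) holds. Let $\Sigma$ be any nonrandom covariance matrix with trace one, and put $g_n=\max_{j\le n}\|V_j-\ell_j\Sigma\|_{op}$. On an enlarged space there exists a Wiener process $W$ with covariance $\Sigma$ such that, almost surely,*

$$|S_n-W(\ell_n)|=o\big((\ell_nf(\ell_n))^{1/4}\log\ell_n\big)+O\big((g_n\log\ell_n)^{1/2}\big).$$

For $d=1$ we have $g_n=0$, and the error term is Strassen's. The exponents are the same in every dimension, and $\Sigma$ may be singular.

**3.3. Robustness of diffusion approximations.** A Markov model can describe the path of a process well although it misspecifies every single transition. It suffices that the accumulated conditional moments are nearly right; see Ethier and Kurtz (1986, Theorem 7.4.1). Since our clocks may depend on the path, we can turn this limit theorem into a strong approximation.

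**(A4)** The functionals $b$ and $\sigma$ on $[0,1]\times C([0,1],\mathbb R^d)$ are progressively measurable, $b(\cdot,0)$ is bounded and $\|\sigma\|_{op}\le\Lambda$. Moreover, with the Hilbert–Schmidt norm,

$$|b(t,x)-b(t,y)|+\|\sigma(t,x)-\sigma(t,y)\|_{HS}\le\Lambda\sup_{s\le t}|x_s-y_s| .$$

**Theorem 3.3.** *Suppose that (A1) and (A4) hold. Let $X$ be continuous and adapted, with nonrandom initial value $x_0$. Let $\Omega_{\epsilon,\delta}$ be the event that, for all $t\le1$,*

$$\Big|X_t-x_0-\int_0^tb(s,X)\,ds-M_t\Big|\le\epsilon\quad\text{and}\quad\Big\|A_t-\int_0^t\sigma\sigma^\top(s,X)\,ds\Big\|_{op}\le\delta .$$

*On an extension there exist a Wiener process $B$ and a solution of $dY=b(t,Y)\,dt+\sigma(t,Y)\,dB$, $Y_0=x_0$, such that for all $\epsilon,\delta>0$ and $\kappa\ge2$*

$$\Big(E\Big[\mathbf 1_{\Omega_{\epsilon,\delta}}\sup_{t\le1}|X_t-Y_t|^\kappa\Big]\Big)^{1/\kappa}\le c\Big(\epsilon+\sqrt{\delta\,(d+\log(2+1/\delta))}\Big).$$

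*The constant $c$ depends only on $\kappa$ and $\Lambda$.*

The matrix $\sigma$ may be degenerate. By (2.5), the order in $\delta$ is optimal.

## APPENDIX

We begin with the device of filling up the bracket.

**Lemma A.1.** *Suppose that (A1) holds.*

*(i) Let $\rho_1\le\rho_2$ be stopping times and $Q$ an $\mathcal F_{\rho_1}$-measurable matrix with $A_{\rho_2}-A_{\rho_1}\preceq Q$. If $\zeta$ is independent of $\mathcal F_{\rho_2}$, then*

$$\mathcal L\big(M_{\rho_2}-M_{\rho_1}+(Q-A_{\rho_2}+A_{\rho_1})^{1/2}\zeta\mid\mathcal F_{\rho_1}\big)=N(0,Q).$$

*(ii) If $A_t\preceq Q$ for all $t$, with $Q$ nonrandom, then $P(\sup_t\|M_t\|>x)\le2P(\|Q^{1/2}\zeta\|>x)$ for every seminorm.*

**Proof.** (i) After integrating out $\zeta$, the conditional characteristic function is

$$e^{-u^\top Qu/2}\,E\Big(\exp\big\{iu^\top(M_{\rho_2}-M_{\rho_1})+\tfrac12u^\top(A_{\rho_2}-A_{\rho_1})u\big\}\,\Big|\,\mathcal F_{\rho_1}\Big).$$

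On $[\rho_1,\rho_2]$ this exponential local martingale is bounded by the $\mathcal F_{\rho_1}$-measurable variable $e^{u^\top Qu/2}$. Hence the conditional expectation is one.

(ii) Let $x'>x$ and $\rho=t_0\wedge\inf\{t:\|M_t\|\ge x'\}$. By symmetry and convexity, $\|M_\rho+(Q-A_\rho)^{1/2}\zeta\|\ge\|M_\rho\|$ with conditional probability at least $1/2$. Apply (i), and let $t_0\to\infty$ and $x'\downarrow x$. □

**Proof of Theorem 2.1.** In steps (i) and (ii) we assume that $\operatorname{tr}(C_t-C_s)\le t-s$ for $s\le t$.

(i) *The backward recursion*

Fix $n$, and let $h=2^{-n}$, $t_k=kh$ and $J=n2^n$. Put $C_t=0$ for $t<0$, and define

$$\Delta_k=C_{t_{k-1}}-C_{t_{k-2}},\qquad R^n_k=L(C_{t_{k-1}}+hI)L^\top-A_{t_k}.$$

Since $0\preceq C_{t_k}-C_{t_{k-1}}\preceq hI$, we have

$$0\preceq R_{t_k}\preceq R^n_k\preceq R_{t_k}+hLL^\top. \tag{A.1}$$

The $d\times(d+m)$ matrix $H_k=\big((R^n_{k-1})^{1/2},\ L\Delta_k^{1/2}\big)$ is $\mathcal F_{t_{k-1}}$-measurable, and

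$$H_kH_k^\top=R^n_k+A_{t_k}-A_{t_{k-1}}. \tag{A.2}$$

Take independent standard normal vectors $\zeta_J\in\mathbb R^d$ and $\gamma_1,\dots,\gamma_J\in\mathbb R^{d+m}$, independent of $\mathcal F$. For $k=J,\dots,1$ define

$$Y_k=M_{t_k}-M_{t_{k-1}}+(R^n_k)^{1/2}\zeta_k,\qquad\binom{\zeta_{k-1}}{\eta_k}=H_k^+Y_k+(I-H_k^+H_k)\gamma_k ,$$

where $H_k^+$ is the Moore–Penrose inverse. We claim that

$$(\zeta_k,\eta_{k+1},\dots,\eta_J)\ \text{ is standard normal and independent of }\mathcal F_{t_k}. \tag{A.3}$$

This is clear for $k=J$. Assume it for some $k\ge1$. The vectors $\gamma_1,\dots,\gamma_k$ have not yet been used, so

$$(\eta_{k+1},\dots,\eta_J)\ \text{ is independent of }\ \mathcal F_{t_k}\vee\sigma(\zeta_k,\gamma_1,\dots,\gamma_k). \tag{A.4}$$

By (A.2) and Lemma A.1(i), the law of $Y_k$ given $\mathcal F_{t_{k-1}}$ is $N(0,H_kH_k^\top)$. Hence $H_k^+Y_k$ is conditionally normal, and its covariance is the orthogonal projection $H_k^+H_k$. Therefore $(\zeta_{k-1},\eta_k)$ is standard normal given $\mathcal F_{t_{k-1}}$. It is also measurable with respect to the $\sigma$-field in (A.4). This proves (A.3) for $k-1$.

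Since $Y_k$ lies in the range of $H_k$ almost surely, we have $Y_k=(R^n_{k-1})^{1/2}\zeta_{k-1}+L\Delta_k^{1/2}\eta_k$. Put $G^n_{t_k}=\sum_{j\le k}\Delta_j^{1/2}\eta_j$. Summation yields

$$LG^n_{t_k}-M_{t_k}=(R^n_k)^{1/2}\zeta_k-(hLL^\top)^{1/2}\zeta_0 . \tag{A.5}$$

The vectors $\eta_1,\dots,\eta_k$ are measurable with respect to the $\sigma$-field in (A.4) as well. Consequently,

$$\eta_{k+1}\ \text{ is independent of }\ \mathcal F_{t_k}\vee\sigma(\eta_1,\dots,\eta_k). \tag{A.6}$$

(ii) *Passage to the limit*

Interpolate $G^n$ linearly, and keep it constant after time $n$. By (A.6), the bound $\operatorname{tr}\Delta_k\le h$ and Burkholder's inequality, $E|G^n_t-G^n_s|^4\le c|t-s|^2$. Thus the laws of the $G^n$ are tight in $\mathcal C=C([0,\infty),\mathbb R^m)$.

A tight sequence in a Polish space has a stably convergent subsequence; see Häusler and Luschgy (2015, Chapter 3). That is, there is a Markov kernel $\mathsf K$ from $(\Omega,\mathcal F)$ to $\mathcal C$ such that, along the subsequence,

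$$E[\chi\,\phi(G^n)]\to E\Big[\chi\int\phi\,d\mathsf K\Big]$$

for all bounded $\mathcal F$-measurable $\chi$ and all bounded continuous $\phi$. Equip $\Omega\times\mathcal C$ with the measure $P(d\omega)\mathsf K(\omega,dg)$. Let $G$ be the second coordinate, and let $(\mathcal G_t)$ be the usual augmentation of $\mathcal F_t\vee\sigma(G_s,s\le t)$.

Let $s<t$ be dyadic, let $\chi$ be $\mathcal F_s$-measurable, and let $\phi$ depend only on the path up to time $s$. For large $n$, (A.6) gives

$$E\Big[\chi\phi(G^n)\exp\big\{iu^\top(G^n_t-G^n_s)+\tfrac12u^\top(C_{t-h}-C_{s-h})u\big\}\Big]=E[\chi\phi(G^n)].$$

Since $C$ is Lipschitz, we may pass to the limit. By continuity and local boundedness, $\exp\{iu^\top G+\frac12u^\top Cu\}$ is then a $(\mathcal G_t)$-martingale for every $u$. This characterizes $G$ as a continuous local martingale with bracket $C$; see Jacod and Shiryaev (2003, Section II.2).

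Next, for dyadic $t$ and bounded $\mathcal F_t$-measurable $\chi$, relations (A.1), (A.3) and (A.5) give in the limit

$$E\big[\chi\,e^{iu^\top(LG_t-M_t)}\big]=E\big[\chi\,e^{-u^\top R_tu/2}\big].$$

Summing over the possible values extends this identity to stopping times with dyadic values. Approximation from above and continuity of the paths give (2.3).

(iii) *General clocks*

Let $\theta$ be the inverse of the continuous, strictly increasing process $w_t=t+\operatorname{tr}C_t$. Steps (i) and (ii) apply to $M\circ\theta$ and $C\circ\theta$ in the filtration $\hat{\mathcal F}_s=\mathcal F_{\theta_s}$. They yield a process $\hat G$ and a filtration $(\hat{\mathcal G}_s)$.

For a stopping time $\rho$ we have $\{w_\rho\le s\}=\{\rho\le\theta_s\}$. Hence $w_\rho$ is an $(\hat{\mathcal F}_s)$-stopping time, and $\mathcal F_\rho\subseteq\hat{\mathcal F}_{w_\rho}$. It follows that $G_t=\hat G_{w_t}$ and $\mathcal G_t=\hat{\mathcal G}_{w_t}$ have the required properties.

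(iv) *The converse*

Fix $u$, and put $N=u^\top(LCL^\top-A-R)u$. Then $N_0=0$. Stop all processes when $\operatorname{tr}C$ reaches a given level. For real $z$ and bounded stopping times $\rho$, (2.3) gives

$$1=E\exp\Big\{izu^\top LG_\rho+\frac{z^2}2u^\top LC_\rho L^\top u\Big\}=E\big[\mathcal E^z_\rho\,e^{z^2N_\rho/2}\big],$$

where $\mathcal E^z=\exp\{izu^\top M+z^2u^\top Au/2\}$. Hence the bounded process $\mathcal E^ze^{z^2N/2}$ is an $(\mathcal F_t)$-martingale. In particular, $N$ is a continuous semimartingale.

Let $N^\circ$ be its finite variation part. Taking the real part of the drift in Itô's formula, we get $z^2N^\circ/2+z^4\langle N\rangle/8=0$. The values $z=1$ and $z=2$ show that $N=0$. □

**Proof of Corollary 2.1.** Apply Theorem 2.1 with $L=I$ and $C=\operatorname{diag}(\tau_k)$. The components of $G$ are orthogonal. By Knight's theorem, $G_k=W_k\circ\tau_k$ with independent Wiener processes on a further enlargement; see Revuz and Yor (1999, Section V.1). The first choice of clocks clearly dominates $A$. For the second, $\operatorname{diag}(\tau_k)-A$ is diagonally dominant. □

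**Proof of Theorem 2.2.** Apply Theorem 2.1 to the block diagonal clock $\operatorname{diag}(C,D)$ with $L=(I,I)$. We obtain local martingales $G$ and $\tilde G$ with brackets $C$ and $D$. At stopping times, $Z=G+\tilde G-M$ is conditionally normal with covariance $C+D-A\preceq2D$.

For $\rho_{j-1}\le t\le\rho_j$ we write

$$M_t-G_t=(M_t-M_{\rho_{j-1}})-(G_t-G_{\rho_{j-1}})-Z_{\rho_{j-1}}+\tilde G_{\rho_{j-1}},$$

and apply $\Pi$. Let $\pi=P(\|\Gamma^{1/2}\zeta\|>x)$.

The first two terms are local martingales, each in its own filtration, with brackets at most $3\Gamma$ and $\Gamma$. By Lemma A.1(ii), their suprema over the interval exceed $\sqrt3x$ and $x$, respectively, with probability at most $2\pi$ each. By Anderson's inequality, the third term exceeds $\sqrt2x$ with probability at most $\pi$. Again by Lemma A.1(ii), $\sup_{t\le\rho_J}\|\Pi\tilde G_t\|$ exceeds $x$ with probability at most $2\pi$.

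The assertion follows, since $\sqrt3+\sqrt2+2<6$ and $5J+2\le7J$. □

**Proof of Corollary 2.2.** Use Theorem 2.2 with $D_t=\delta_tI$, $\Pi=I$, $\Gamma=\delta I$, $J=\lceil T/\delta\rceil$ and

$$\rho_j=t_0\wedge\inf\{t:\ \delta_t>\delta\ \text{ or }\ \ell_t>j\delta\},\qquad j=1,\dots,J .$$

Then let $t_0\to\infty$. □

**Proof of Theorem 2.3.** Choose an $\mathcal F_{n-1}\otimes\mathcal B(\mathbb R)$-measurable map $F_n$ such that $F_n(\omega,\cdot)$ carries $N(0,1)$ to the conditional law of $\xi_n$ given $\mathcal F_{n-1}$. Let $\vartheta_1,\vartheta_2,\dots$ be independent uniform variables, independent of $\mathcal F$.

By the transfer theorem (Kallenberg, 2002, Theorem 6.10), there is a real Wiener process $B^n$ on $[0,1]$ which is $\mathcal F_n\vee\sigma(\vartheta_n)$-measurable, is independent of $\mathcal F_{n-1}$, and satisfies $\xi_n=F_n(\omega,B^n_1)$. Define

$$\mathcal H_n=\mathcal F_n\vee\sigma(\vartheta_1,\dots,\vartheta_n),\qquad\mathcal H_{n-1+s}=\mathcal H_{n-1}\vee\sigma(B^n_u,\ u\le s)\quad(0\le s<1).$$

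Then $B^n$ is independent of $\mathcal H_{n-1}$. By Blumenthal's law, the usual augmentation adds only null sets.

Put $M_t=S_{n-1}+E(\xi_n\mid\mathcal H_t)$ for $n-1\le t\le n$. For $s<1$ we have, with the standard normal density $\varphi$,

$$M_{n-1+s}-S_{n-1}=\int F_n\big(\omega,B^n_s+\sqrt{1-s}\,z\big)\varphi(z)\,dz .$$

This is continuous in $s$, and it tends to $\xi_n$ as $s\to1$ by martingale convergence. Hence $M$ is a continuous martingale.

The first relation in (2.6) is the Itô isometry. The second follows from the inequalities of Burkholder–Davis–Gundy and Doob, whose constants for the Euclidean norm do not depend on $d$. The last assertion is Corollary 2.1. □

For the next proof we need the matrix Freedman inequality of Tropp (2011). Let $Y_n$ be a martingale of symmetric $d\times d$ matrices with $Y_0=0$ and increments of norm at most $b$. Let $\Theta_n$ be the sum of the conditional expectations of the first $n$ squared increments. Then

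$$P\big(\|Y_n\|_{op}\ge2\sqrt{\nu y}+\tfrac43by\ \text{ and }\ \|\Theta_n\|_{op}\le\nu\ \text{ for some }n\big)\le2de^{-y}. \tag{A.7}$$

**Lemma A.2.** *In Theorem 2.3, suppose that $|\xi_n|\le\beta$ for $n\le N$, and let $V_n$ be as in Subsection 3.2. For $\nu>0$ and $y\ge2\log(2N)$,*

$$P\Big(\max_{n\le N}\big(\|A_n-V_n\|_{op}+\operatorname{tr}a_n\big)>c(\beta\sqrt\nu\,y+\beta^2y^2),\ \ \|V_N\|_{op}\le\nu\Big)\le2(d+N)e^{-y},$$

*where $c$ is an absolute constant.*

**Proof.** For every $(\mathcal H_t)$-stopping time $\rho$ in $[n-1,n]$ we have $E(\operatorname{tr}(A_n-A_\rho)\mid\mathcal H_\rho)\le\beta^2$. The energy inequality therefore gives $E((\operatorname{tr}a_n)^j\mid\mathcal H_{n-1})\le j!\,\beta^{2j}$.

With $b=2\beta^2y$, it follows that $P(\operatorname{tr}a_n>b\mid\mathcal H_{n-1})\le2e^{-y}$. Put $\bar a_n=a_n\mathbf 1(\operatorname{tr}a_n\le b)$. By the Cauchy–Schwarz inequality,

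$$\|E(a_n-\bar a_n\mid\mathcal H_{n-1})\|_{op}\le2\beta^2e^{-y/2}\le\beta^2/N .$$

Moreover, $\sum_nE(\bar a_n^2\mid\mathcal H_{n-1})\preceq bV_N$. Apply (A.7), with $b\nu$ in place of $\nu$, to the conditionally centered $\bar a_n$. □

**Proof of Theorem 3.1.** We write $E_t$ for $E(\cdot\mid\mathcal F_t)$ and put $m=(Tp)^{2/3}$, so that $m\ge q\log T$. Constants $c$ depend only on $\lambda$. "With high probability" means outside an event of probability at most $cT^{-\lambda}$.

For a symmetric matrix $Q$ let $r_k(Q)=\sum_l|Q_{kl}|$. Diagonal dominance and the Cauchy–Schwarz inequality give

$$\pm Q\preceq\operatorname{diag}(r_k(Q)),\qquad Q^2\preceq\max_lr_l(Q)\cdot\operatorname{diag}(r_k(Q)). \tag{A.8}$$

(i) *A counting bound*

Suppose that $y_s\in[0,1]$ is $\mathcal F_s$-measurable and $E_{s-q'}y_s\le p'\le1$. Then $E_{s-q'}e^{y_s}\le e^{2p'}$. Apply Markov's inequality on each residue class modulo $q'$. For any $N$ consecutive indices we obtain

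$$P\Big(\sum_sy_s>2Np'+q'(2+x)\Big)\le q'e^{-x}. \tag{A.9}$$

We use this with $x=c\log T$, simultaneously for polynomially many sums.

(ii) *The martingale and its bracket*

Let $v_s=(v_{s,k})_k$, $\mu_s=E_{s-q}v_s$ and $w_s=v_s-\mu_s$. Put

$$z_{s,k}=\mathbf 1(U_s\in I_k)+P(U_s\in I_k\mid\mathcal F_{s-q}).$$

All these quantities are set to zero for $s\notin\{1,\dots,T\}$. Then $|w_{s,k}|\le z_{s,k}$ and $\sum_kz_{s,k}\le2$.

We take $1-q$ as the origin of time, write $Z(n)=(Z_k(n))_k$, and consider the martingale

$$M_n=E_nZ(T)=Z(n)+P_n,\qquad P_n=\sum_{n<s<n+q}E_nw_s .$$

It starts at zero, its increments are bounded by $4q$, and $|P_n|\le2q$. Let $V$ be its predictable covariance. Interpolate $M$ by Theorem 2.3, keep it constant after time $T$, and let $A$ be its bracket. Define

$$B_n=\sum_{\substack{|s-s'|<q\\ \max(s,s')\le n}}w_sw_{s'}^\top,\qquad\Xi_n=\sum_{\substack{|s-s'|<q\\ \min(s,s')\le n}}E_n(w_sw_{s'}^\top)+P_nP_n^\top .$$

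Clearly $\|\Xi_n-B_n\|_{op}\le cq^2$.

If $s,s'>n$ and $|s-s'|\ge q$, then $E_n(w_sw_{s'}^\top)=0$. Hence $\operatorname{Cov}(Z(T)\mid\mathcal F_n)=E_nB_T-\Xi_n$. Since $V_n+\operatorname{Cov}(Z(T)\mid\mathcal F_n)$ is a martingale, so is $\Xi_n-V_n$, and the latter starts at zero.

The increment $\Xi_n-\Xi_{n-1}$ involves only indices at distance less than $q$ from $n$. Therefore

$$r_k(\Xi_n-\Xi_{n-1})\le cq\sum_{|s-n|<q}(E_nz_{s,k}+E_{n-1}z_{s,k})\le cq^2 .$$

For each $|i|<q$, apply (A.9) with $(q',p')=(q,p)$ to $y_s=P(U_s\in I_k\mid\mathcal F_{s+i-1})$. With high probability,

$$\max_k\sum_nE_{n-1}r_k(\Xi_n-\Xi_{n-1})\le cq^2Tp .$$

On this event, (A.8) shows that $\|V_T\|_{op}\le cq^2Tp$. It also shows that the predictable variation $\Theta_T$ of $\Xi-V$ has norm at most $cq^4Tp$. We apply (A.7) to $\Xi-V$ and Lemma A.2 to $A-V$. Since $\sqrt{Tp}\le m$ and $\log T\le m$, we get with high probability

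$$\max_n\big(\|A_n-B_n\|_{op}+\operatorname{tr}a_n\big)\le cq^2m\log T . \tag{A.10}$$

(iii) *An envelope for the dependence between cells*

Since the cells are disjoint, $\sum_{s\le n}v_sv_s^\top=\operatorname{diag}(\tau_k(n))$. The difference $O_n=B_n-\operatorname{diag}(\tau_k(n))$ is

$$O_n=\sum_{0<|s-s'|<q}v_sv_{s'}^\top+\sum_{|s-s'|<q}\big(\mu_s\mu_{s'}^\top-v_s\mu_{s'}^\top-\mu_sv_{s'}^\top\big),$$

where both sums run over $s,s'\le n$. Its operator norm need not be small compared with $Tp$. We shall nevertheless dominate it by a random clock with a small diagonal.

Let $b=\lceil m/p\rceil$, so that $q\le b$ and $m\le bp\le2m$. We apply (A.9) to the variables $\mathbf 1(U_s\in I_k)$ with $(q',p')=(q,p)$. For $0<i<q$, we also apply it to $\mathbf 1(U_{s-i}\in I_k,\ U_s\in I_l)$ with $(q',p')=(q+i,p\gamma)$. With high probability, their sums over any $2b$ consecutive indices are at most $cm$ and $c(\gamma m+q\log T)$, respectively.

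Recall that $|\mu_{s,k}|\le p\le\gamma$. Hence every increment $Q=O_{n'}-O_n$ with $0\le n'-n\le b$ satisfies

$$\max_kr_k(Q)\le cqm,\qquad\max_{k,l}|Q_{kl}|\le cq(\gamma m+q\log T). \tag{A.11}$$

For $1\le j\le T/b$ put $Q_j=O_{jb}-O_{(j-1)b}$ and $\bar Q_j=(Q_j^2)^{1/2}$. Then $\bar Q_j\succeq\pm Q_j$. By (A.11),

$$(\bar Q_j)_{kk}\le\Big(\sum_l(Q_j)_{kl}^2\Big)^{1/2}\le cq\big(m\sqrt\gamma+\sqrt{mq\log T}\big).$$

Let $F$ be the clock which increases linearly by $\bar Q_j$ on $[jb,jb+1]$ and is constant otherwise. There are at most $\sqrt m$ such intervals, and $m^{3/2}=Tp$. Therefore

$$\max_kF_{kk}(T+1)\le cq\big(Tp\sqrt\gamma+m\sqrt{q\log T}\big). \tag{A.12}$$

(iv) *Embedding*

Let $C$ be the diagonal clock with $C_{n+1}=\operatorname{diag}(\tau_k(n))$ that is linear between integers. Let $\delta_t$ be the smallest nonnegative number such that $\pm(A_s-C_s)\preceq F_s+\delta_tI$ for all $s\le t$. Then $D_t=F_t+\delta_tI$ is a clock.

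Given $t\le T+1$, let $j\ge0$ be maximal with $jb\le t-1$, or $j=0$ if $t<1$. Then $F_t\succeq\pm O_{jb}$. By (A.8), (A.10) and (A.11), we also have $\|A_t-C_t-O_{jb}\|_{op}\le cq^2m\log T$. Together with (A.12), this shows that with high probability

$$\max_kD_{kk}(T+1)\le\eta:=cq^2(Tp\sqrt\gamma+m)\log T .$$

Let $G$ be the process of Theorem 2.2 for the clocks $C$ and $D$. For each $k$, take $\Pi$ to be the $k$th coordinate and $\Gamma=\eta$. As stopping times take the integers from $1-q$ to $T+1$, truncated at the time when $D_{kk}$ first exceeds $\eta$. This is admissible because $C_{kk}$ grows by at most $1\le\eta$ per unit of time. A union bound over $k$ gives, with high probability,

$$\max_k\sup_{t\le T+1}|M_k(t)-G_k(t)|\le c\sqrt{\eta\log T}.$$

By Knight's theorem, $G_k(n+1)=W_k(\tau_k(n))$ with independent Wiener processes $W_k$. Finally, $|M_k(n+1)-Z_k(n)|\le cq$. This proves the theorem. □

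**Proof of Theorem 3.2.** All order symbols hold almost surely.

(i) *Truncation*

Let $f_n=f(\ell_n)$, which is $\mathcal F_{n-1}$-measurable, and let $e_n$ be the conditional expectation in (A3). Let $\bar\xi_n$ be the conditionally centered version of $\xi_n\mathbf 1(|\xi_n|^2\le f_n)$. Denote its partial sums by $\bar S_n$ and their predictable covariance by $\bar V_n$.

By the conditional Borel–Cantelli lemma, $|\xi_n|^2\le f_n$ eventually. The centering term is at most $\min(e_n/\sqrt{f_n},\sqrt{e_n})$ in norm. Since $\sum e_n/f_n<\infty$ and $f_n$ is nondecreasing,

$$|S_n-\bar S_n|=O(\sqrt{f_n}),\qquad\|V_n-\bar V_n\|_{op}=O(f_n),\qquad\ell_n-\ell_{n-1}\le f_n+e_n=O(f_n).$$

(ii) *The bracket*

Interpolate $\bar S$ by Theorem 2.3. By (2.6), $E((\operatorname{tr}a_n)^2\mid\mathcal H_{n-1})\le cf_n(\ell_n-\ell_{n-1})$. Put $\psi_n^2=(\ell_n+e)f_n\log^{3/2}(\ell_n+e)$. Then

$$\sum_n\frac{E((\operatorname{tr}a_n)^2\mid\mathcal H_{n-1})}{\psi_n^2}\le c\int_e^\infty\frac{dx}{x\log^{3/2}x}<\infty .$$

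Hence $\operatorname{tr}a_n=o(\psi_n)$. Martingale convergence and Kronecker's lemma give $\|A_n-\bar V_n\|_{op}=o(\psi_n)$.

The linear interpolation $\ell_t$ of the predictable sequence $\ell_n$ is a clock. Let $C_t=\ell_t\Sigma$. Since $f_n=O(\psi_n)$, the discrepancy of Corollary 2.2 satisfies $\delta_n\le g_n+O(\psi_n)$. Since $g_n\le\ell_n$, we also have $\log(1+\delta_n)=O(\log\ell_n)$.

(iii) *Conclusion*

Let $G$ be the process of Corollary 2.2. Knight's theorem, applied in an eigenbasis of $\Sigma$, gives $G_t=W(\ell_t)$.

Use (2.4) with $\delta=2^i$, $T=2^j$ and $x=c\sqrt{1+i+j}$ for all integers $i,j\ge0$. For large $c$ the probabilities are summable. The Borel–Cantelli lemma yields

$$|\bar S_n-W(\ell_n)|=O\big(\sqrt{(1+\delta_n)\log\ell_n}\big)=O\big((\ell_nf_n)^{1/4}\log^{7/8}\ell_n+\sqrt{g_n\log\ell_n}\big).$$

Since $\sqrt{f_n}=O((\ell_nf_n)^{1/4})$, the theorem follows. □

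**Proof of Theorem 3.3.** Stop $M$ at time one. Apply Corollary 2.2 with $C_t=\int_0^{t\wedge1}\sigma\sigma^\top(s,X)\,ds$ and $\ell_t=\Lambda^2(t\wedge1)$.

The process $X$ is adapted to $(\mathcal G_t)$. By Doob's representation theorem (Kallenberg, 2002, Theorem 18.12), $G_t=\int_0^t\sigma(s,X)\,dB_s$ for a Wiener process $B$ on a further extension. Let $Y$ be the strong solution driven by $B$. Then

$$X_t-Y_t=\int_0^t[b(s,X)-b(s,Y)]\,ds+\int_0^t[\sigma(s,X)-\sigma(s,Y)]\,dB_s+e_t+(M_t-G_t),$$

where $e_t=X_t-x_0-\int_0^tb(s,X)\,ds-M_t$.

Let $\rho=1\wedge\inf\{t:|e_t|>\epsilon\text{ or }\delta_t>\delta\}$, so that $\rho=1$ on $\Omega_{\epsilon,\delta}$. By (2.4) and the bound $P(|\zeta|>\sqrt d+x)\le e^{-x^2/2}$, the $L^\kappa$-norm of $\sup_{t\le\rho}|e_t+M_t-G_t|$ is at most

$$\eta=\epsilon+c\sqrt{\delta(d+\log(2+1/\delta))}.$$

Put $u(t)=E\sup_{s\le t\wedge\rho}|X_s-Y_s|^\kappa$, which we may assume to be finite by localization. The Burkholder–Davis–Gundy inequality and (A4) give $u(t)\le c\eta^\kappa+c\int_0^tu(s)\,ds$. Gronwall's lemma completes the proof. □
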